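\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,natbib}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\numberwithin{equation}{section}
\def\cA{\mathcal A}
\def\cF{\mathcal F}
\def\cG{\mathcal G}
\def\cP{\mathcal P}
\def\cQ{\mathcal Q}
\def\R{\mathbb R}
\def\X{\mathbf X}
\def\B{\mathbf B}
\def\eps{\varepsilon}
\def\tr{\mathrm{tr}}
\def\eop{\hfill$\Box$\medskip}

\begin{document}
\title{\bf Sharp limits of iterative sufficient variable screening with censored response}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study ultrahigh dimensional screening with a censored response when the correlations among covariates are restricted only by a lower bound $v$ on residual variances. The model has a bounded number of indices, jointly sub-Gaussian covariates, and a directional regression signal bounded away from zero, under the usual linearity and constant variance conditions. At most $s$ covariates are relevant, with standardized coefficients at least $b$. For $s\ge3$, $v\le1/4$ and $b\le1/2$, the sample size required by iterative screening has exact order $(s^4+s^2/b^2)v^{-2}\log p$. The lower bound allows arbitrary utilities and covers every procedure that scans the covariates with passes times memory at most $p^{1-\eta}/s^3$, for fixed $\eta>0$. A new algorithm attains it in order $s^2/v$ rounds. Ranking procedures that keep at most $n$ covariates need this many rounds when $\log p\gg(s^2/v)^2\log n$. If $v$ is fixed, $\log p\asymp n^\xi$, and the nonzero rows of an orthonormal basis of the central subspace have length at least $n^{-\theta}$, the boundary for iterative screening is $8\theta+\xi=1$. Thus the range announced by Xu, Yu and Shao (2018) is attainable and cannot be enlarged by iteration, although their own algorithm can fail as soon as $16\theta+\xi>1$.

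\medskip
\noindent{\it Key Words:} Directional regression; Iterative screening; Lower bound; Sufficient dimension reduction; Ultrahigh dimensional covariates.
\end{abstract}

\section{Introduction}

Survival studies often record far more covariates than subjects. Let $T$ be a lifetime, $C$ a censoring time and $\X=(x_1,\dots,x_p)^T$ a covariate vector. The data are $n$ independent copies of $(\X,Y)$, where $Y=(T^o,\delta)$, $T^o=\min\{T,C\}$ and $\delta=I(T\le C)$. Suppose that
\begin{equation}\label{model}
(T,C)\perp\!\!\!\perp\X\mid\B^T\X,
\end{equation}
where the columns of $\B$ span the central subspace. The relevant covariates form the set $\cA$ of nonzero rows of $\B$. Sufficient variable screening asks for a short list $\widehat\cA$ that contains $\cA$ with probability tending to one.

\citet{XYS} ranked covariates by a marginal version of directional regression \citep{LW}. Since correlation can conceal a relevant covariate, they also proposed an iterative method, MDR-ISIS, which ranks the residuals of the remaining covariates on those already selected. Their conditions for it involve no eigenvalues. Condition (C4) asks that the coefficients be of order at least $n^{-\theta}$ with $\theta\le1/8$, and (C5) that residual variances be bounded below. The proof of their Proposition 4.2 asserts a residual index of order at least $n^{-4\theta}$. Together with their growth condition on $\log p=O(n^\xi)$, this yields the range $8\theta+\xi<1$. On the basis of simulations they recommended two rounds. That proof, however, assumes that all other relevant covariates have already been selected, so it leaves open what iteration can achieve under such conditions.

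Other guarantees for iterative screening \citep{FL} assume eigenvalues bounded away from zero and infinity. See \citet{Wang} and \citet{ZJL} for linear models, and \citet{YDZ} for trace pursuit. As for lower bounds, there is evidence, conditional on complexity conjectures, that efficient algorithms need about $s^2$ observations when $|\cA|=s$. This was shown for sparse phase retrieval by \citet{BB}, and for correlated linear regression by \citet{KKMR} and \citet{BDT}. The unconditional memory bounds of \citet{DS} and \citet{GHPS} concern procedures that read one subject at a time, whereas screening reads one covariate at a time.

In this paper we determine the sample size and the number of rounds that iterative screening requires. Under the conditions of Section 2, with residual variances at least $v$ and coefficients at least $b$, they are of order
\[
\left(\frac{s^4}{v^2}+\frac{s^2}{v^2b^2}\right)\log p
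\qquad\text{and}\qquad\frac{s^2}{v}.
\]
Section 3 gives the lower bounds, which use no complexity conjecture. The first holds for all procedures whose passes times memory fall short of $p/s^3$ by a power of $p$. The second holds for ranking procedures when $\log p$ is large compared with $(s^2/v)^2\log n$. Section 4 gives one algorithm that attains both. For fixed $v$ and $b$, exhaustive search needs only order $s\log p$ observations, so iteration raises $s$ to its fourth power. We then show that $8\theta+\xi=1$ is the exact boundary when coefficients are measured in an orthonormal basis, and that MDR-ISIS does not reach it. To our knowledge neither order has been obtained before. All proofs are in the Appendix.

\section{Model Conditions and Screening Procedures}

The covariates have mean zero, unit variances and covariance matrix $\Sigma$. We scale the $p\times d$ matrix $\B$ so that $\B^T\Sigma\B=I_d$, and put $Z=\B^T\X$. The sample space of $Y$ is cut into slices $I_1,\dots,I_H$, each contained in $\{\delta=0\}$ or in $\{\delta=1\}$. Define
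\[
p_h=\Pr(Y\in I_h),\quad J_h=I(Y\in I_h)-p_h,\quad U_h=E(J_hZ),\quad V_h=E(J_hZZ^T).
\]
We write $|\cdot|$ for the Euclidean norm, and $\|u\|=(u^T\Sigma u)^{1/2}$ for $u\in\R^p$. Let $\sigma^2_{k\mid\cF}$ be the residual variance in the linear regression of $x_k$ on $\{x_j:j\in\cF\}$. The class $\cP(s,v,b)$ consists of the distributions satisfying (\ref{model}) with $1\le d\le d_0$ and the following conditions.
\begin{itemize}
\item[(B1)] $E(\X\mid Z)=\Sigma\B Z$, and $\mathrm{Var}(\X\mid Z)$ is nonrandom.
\item[(B2)] $\max_h\max\{|\alpha^TV_h\alpha|,(U_h^T\alpha)^2\}\ge a$ for every unit vector $\alpha\in\R^d$.
\item[(B3)] $E\exp\{(u^T\X)^2/K^2\}\le2$ whenever $\|u\|\le1$.
\item[(B4)] $|\cA|\le s$, and every nonzero row of $\B$ has length at least $b$.
\item[(B5)] $\sigma^2_{k\mid\cF}\ge v$ for every $\cF$ and every $k\notin\cF$.
\end{itemize}
Condition (B1) combines (A1) and (A2) of \citet{XYS}. Condition (B2) is a quantitative form of their (A3). When the $p_h$ are bounded below, it says that their index of $\alpha^TZ$ is bounded away from zero. Condition (B3) extends their tail condition (C2) to linear combinations. Conditions (B4) and (B5) correspond to their (C4) and (C5). Note that (B5) is equivalent to
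\begin{equation}\label{coord}
\|u\|^2\ge v\max_k u_k^2\qquad\text{for all }u\in\R^p.
\end{equation}
The numbers $a\in(0,1]$, $K\ge2$, $H$ and $d_0$ are fixed. Unspecified constants, including those in $\lesssim$ and $O(\cdot)$, may depend on them.

The vector of the $n$ observed values of a covariate is called its column. An {\it iterative screener} with $S$ rounds and size $D$ works as follows. In round $t$ it chooses a number $p_t$ and a measurable utility function on $\R^n$. These may depend in any way on the responses, a random seed and the columns selected in earlier rounds. It then selects the $p_t$ remaining columns with the largest utility, ties being broken by independent uniform marks attached to the columns. We require $\sum_tp_t\le D$, and $\widehat\cA$ is a subset of the selected covariates. MDR-ISIS, forward regression and forward trace pursuit are of this form. So is stability screening, with $S$ and $D$ multiplied by the number of subsamples.

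A {\it scanning procedure} is more general. It always has access to the responses and a random seed, and it reads columns $1,\dots,p$ in order, $S$ times. Its state consists of $M$ bits and at most $D$ columns, stored exactly with their labels. On reading a column it may rewrite its bits, store that column and discard others. The rule for doing so is any measurable function of what it currently holds and of its position in the scan. The output is a subset of the labels stored at the end. By keeping the current leaders of each round, an iterative screener becomes a scanning procedure with $M=D\lceil\log_2(S+1)\rceil$. The class also contains methods that accumulate the $n\times n$ Gram matrix of the subjects in finite precision.

\section{Lower Bounds for Iterative Screening}

\subsection{Sample size}

Our examples use a proportional hazards model with independent censoring. Fix $v\le1/4$, and divide the covariates into three independent groups of jointly normal variables.
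\begin{itemize}
\item There are $q_0\ge0$ {\it strong} covariates, with pairwise correlation $1/2$.
\item There are $q\ge2$ {\it weak} covariates, with a common negative correlation chosen so that their sum has variance $2v$.
\item The remaining {\it null} covariates are independent.
\end{itemize}
The weak group is a negatively spiked design, as used for linear regression by \citet{KKMR} and \citet{BDT}. Let $Z_0$ and $Z_1$ be the standardized sums of the strong and weak groups. For $0<\gamma\le1$, with $\gamma=1$ exactly when $q_0=0$, set
\begin{equation}\label{ex}
Z=(1-\gamma^2)^{1/2}Z_0+\gamma Z_1,\qquad \lambda(z)=2-e^{-z^2/2}.
\end{equation}
Given $\X$, the lifetime is exponential with rate $\lambda(Z)$. The censoring time is uniform on $(0,1)$ and independent of $(T,\X)$. Each weak covariate has correlation $\rho=(2v)^{1/2}/q$ with $Z_1$.

As $\Pr(\delta=1\mid Z)$ increases strictly with $Z^2$, the numerical constant $a_0=\mathrm{Cov}(\delta,Z^2)$ is positive. In all lower bounds we assume $a\le a_0/H$.

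\begin{lemma}\label{lem:ex}
Model (\ref{ex}) satisfies (B1)--(B3) and (B5). Given $Y$ and the strong covariates, each weak covariate has a density $L$ with respect to $N(0,1)$ such that
\[
L\lesssim1,\qquad|L'|\lesssim\gamma\rho,\qquad|L''|\lesssim\gamma^2\rho^2,\qquad\int L^2d\Phi-1\lesssim\gamma^2\rho^2.
\]
If $q_0=0$, then $\int L^2d\Phi-1\lesssim\rho^4$. These bounds are uniform in the conditioning values.
\end{lemma}

When $q_0=0$ and $\cF$ consists of null covariates, the residual index $g_{e\mid\cF}$ of \citet{XYS} for a weak covariate is $\rho^4$ times the index of $Z$. For $q=\lfloor n^{2\theta}\rfloor$ this has order $n^{-8\theta}$, so their Proposition 4.2 fails for $\theta>1/16$. A procedure might still hope to use the dependence among the weak covariates. The next theorem shows that scanning cannot find this dependence.

\begin{theorem}\label{thm:n}
Let $s\ge3$, $0<v\le1/4$, $0<b\le1/2$ and $0<\eta<1$. There is a numerical constant $c_1>0$ with the following property. If
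\[
n\le c_1\eta\left(\frac{s^4}{v^2}+\frac{s^2}{v^2b^2}\right)\log p,
\]
then for every scanning procedure with $s^3S(M+D)\le p^{1-\eta}$ there is a distribution in $\cP(s,v,b)$, of the form (\ref{ex}), under which
\[
\Pr(\cA\subseteq\widehat\cA)\lesssim p^{-\eta/4}(\log p)^{1/2}.
\]
\end{theorem}

When $\log p\asymp n^\xi$ and $s\le n$, the restriction on $S(M+D)$ allows the number of rounds and the size of the list to exceed every power of $n$.

\subsection{Number of rounds}

Irrelevant covariates can resemble relevant ones until some of them have been selected. This creates a second obstacle, which does not weaken as $n$ grows.

\begin{theorem}\label{thm:S}
Let $2\le s\le p$, $0<v\le1/4$, $0<b\le1$ and $1\le S\le s^2/(10v)$. There is a distribution in $\cP(s,v,b)$, with normal covariates and independent censoring, under which every iterative screener with $S$ rounds and size $D$ satisfies
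\[
\Pr(\widehat\cA\cap\cA\ne\emptyset)\le10(D+S^2+sS)\,p^{-1/(98S^2)}
\]
for every sample size $n$.
\end{theorem}

If $D$ and $s^2/v$ are at most $n$ and $\log p\gg(s^2/v)^2\log n$, the bound tends to zero. More than $s^2/(10v)$ rounds are then needed to find even one of the $s$ relevant covariates. In particular, two rounds can fail with $s=2$, $v=1/5$ and $b=1$, whatever the utility. Theorem \ref{thm:S} concerns iterative screeners, and we do not claim it for all scanning procedures.

\section{Attaining the Lower Bounds}

\subsection{Screening with cross moments}

A marginal second moment responds to the square of a small correlation. Once a direction related to $Z$ is available, its cross moment with a candidate responds to the correlation itself. We therefore use a marginal second moment only to obtain a starting direction, and then change to cross moments. A similar change is made in sparse phase retrieval \citep{WR}, and cross moments also appear in trace pursuit \citep{YDZ}.

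Split the sample into $3d_0+1$ blocks of size $\lfloor n/(3d_0+1)\rfloor$, and write $E_n$ for the average over the block in use. The first block supplies the slice frequencies $\widehat p_h$ and the seminorm $\|u\|_*^2=E_n(u^T\X)^2$. Put $\widehat J_h=I(Y\in I_h)-\widehat p_h$.

To {\it fit} a working response $W$, start from the empty model and repeat the following $m$ times: add the covariate with the largest absolute inner product with the current residual, and refit by least squares. The fit is the final coefficient vector in $\R^p$.

For $r=1,\dots,d_0$, let $\Pi u$ be the residual of $u$ after projection, in $\|\cdot\|_*$, on the span of the vectors $\widehat\beta_1,\dots,\widehat\beta_{r-1}$ found so far. Carry out the following steps, each on a new block, with the convention $0/0=0$.
\begin{description}
\item Step 1. Find the $k$ that maximizes
\[
\Gamma_k=\max_h\max\Big\{\big|E_n\widehat J_h(\X^T\Pi e_k)^2\big|,\ \big(E_n\widehat J_h\X^T\Pi e_k\big)^2\Big\},
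\]
where $e_k$ is the $k$th coordinate vector. Set $w=\Pi e_k$.
\item Step 2. Fit the $2H$ working responses $\widehat J_h$ and $\widehat J_hw^T\X$. Retain the fit $\widehat\beta$ with the largest $\|\Pi\widehat\beta\|_*$, and replace $w$ by $\Pi\widehat\beta/\|\Pi\widehat\beta\|_*$.
\item Step 3. Repeat Step 2 with the new $w$, and call the retained fit $\widehat\beta_r$.
\end{description}
Let $\widehat\cA$ contain every covariate chosen in Step 1 or in any fit. We call this method cross-moment directional regression iterative screening (CDR-ISIS). Each maximization over $k$ takes one round, in which the best new column is selected and compared with the old ones. Hence CDR-ISIS is an iterative screener with $S,D\le d_0(1+4Hm)$.

\begin{theorem}\label{thm:up}
There is a constant $K_1$, depending only on $(a,K,H,d_0)$, such that if
\begin{equation}\label{suff}
n\ge K_1\left(\frac{s^4}{v^2}+\frac{s^2}{v^2b^2}\right)\log p
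\quad\text{and}\quad
\frac{514s^2}{v}\le m\le\left(\frac n{\log p}\right)^{1/2},
\end{equation}
then CDR-ISIS satisfies $\Pr(\cA\subseteq\widehat\cA)\ge1-K_1/p$ under every distribution in $\cP(s,v,b)$.
\end{theorem}

The smallest admissible $m$ attains the orders in Theorems \ref{thm:n} and \ref{thm:S} simultaneously. The largest admissible $m$ requires no knowledge of $s$, $v$, $b$ or $a$. It still gives a list of size $O(n^{1/2})$, well below the customary $d_n=\lfloor n/\log n\rfloor$. The next result shows that the fourth power of $s$ comes from the way in which the covariates are accessed.

\begin{proposition}\label{prop:all}
There is a constant $K_2$ such that, if $n\ge K_2s\log p/(vb^2)$, an exhaustive search returns a set of size $s$ that contains $\cA$ with probability at least $1-K_2/p$ under every distribution in $\cP(s,v,b)$.
\end{proposition}

\subsection{The exponent $1/8$}

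Condition (C4) of \citet{XYS} depends on the scale of $\B$, which (\ref{model}) leaves free. On the scale $\B^T\Sigma\B=I_d$ it does not limit $s$, and by Theorem \ref{thm:n} no value of $\theta$ is then sufficient. We therefore use the Euclidean scale. For fixed $v\le1/4$, let $\cQ_n(\theta)$ be defined like $\cP(s,v,b)$, with (B4) replaced by the following condition.
\begin{itemize}
\item[(B4$'$)] The column space of $\B$ has a basis $\B_0$ with $\B_0^T\B_0=I_d$ whose nonzero rows have length at least $n^{-\theta}$.
\end{itemize}

For a column standardized to $z$, with sample mean zero and sample variance one, the index of \citet{XYS} is
\[
\widehat g=2\sum_h\frac{[E_n\{(z^2-1)I(Y\in I_h)\}]^2}{\widehat p_h}
+4\left(\sum_h\frac{[E_n\{zI(Y\in I_h)\}]^2}{\widehat p_h}\right)^2,
\]
computed on the full sample. By MDR-ISIS we mean the iterative screener of size $d_n$ that applies $\widehat g$ to the least squares residual on an intercept and the selected columns. Its slices are fixed, with positive probabilities under (\ref{ex}).

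\begin{theorem}\label{thm:exp}
Let $\log p\asymp n^\xi$, where $0<\xi<1$, and let $0<\theta<1/2$.\\
(i) If $8\theta+\xi<1$, CDR-ISIS with $m=\lfloor(n/\log p)^{1/2}\rfloor$ has $\inf_{\cQ_n(\theta)}\Pr(\cA\subseteq\widehat\cA)\to1$.\\
(ii) If $8\theta+\xi>1$, every scanning procedure with $S(M+D)\le p^{1-\eta}$ for a fixed $\eta>0$ has $\inf_{\cQ_n(\theta)}\Pr(\cA\subseteq\widehat\cA)\to0$.\\
(iii) If $16\theta+\xi>1$, MDR-ISIS has $\inf_{\cQ_n(\theta)}\Pr(\cA\subseteq\widehat\cA)\to0$, for every choice of the number of rounds and of their sizes.\\
(iv) If $6\theta+\xi<1$, exhaustive search with $s=\lfloor d_0n^{2\theta}\rfloor$ has $\inf_{\cQ_n(\theta)}\Pr(\cA\subseteq\widehat\cA)\to1$.
\end{theorem}

Parts (i) and (ii) give the exact boundary for iterative screening. Parts (iii) and (iv) separate it from MDR-ISIS on one side and from unrestricted procedures on the other. We do not claim that the exponents in (iii) and (iv) are sharp.

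\section{Appendix: Proofs}

\noindent{\sc Proof of Lemma \ref{lem:ex}}.
Normality gives (B1) and (B3). The $V_h$ of the uncensored slices sum to $a_0$, which gives (B2). The weak covariance matrix has eigenvalue $2v/q$ on the constant vector, and its other eigenvalues are at least one. Its inverse therefore has diagonal entries at most $1+1/(2v)\le1/v$. All other covariates have residual variance at least $1/2$. This proves (B5).

Up to a factor free of $z$, the likelihood of $y=(t,\delta)$ given $Z=z$ is $\ell_y(z)=\lambda(z)^\delta e^{-t\lambda(z)}$, where $0\le t\le1$. It lies in $[e^{-2},2]$, is even in $z$, and has uniformly bounded first and second derivatives. By Bayes' formula, $L(x)$ is proportional to
\[
\int\ell_y\big\{(1-\gamma^2)^{1/2}Z_0+\gamma\rho x+\gamma(1-\rho^2)^{1/2}u\big\}\,d\Phi(u).
\]
The bounds on $L$, $L'$ and $L''$ follow. Also $\int L^2d\Phi-1\le\int\{L-L(0)\}^2d\Phi\lesssim\gamma^2\rho^2$. If $q_0=0$, then $L$ is even, so $|L(x)-L(0)|\lesssim\rho^2x^2$. This gives the last claim.
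\eop

\noindent{\sc Proof of Theorem \ref{thm:n}}.
The argument adapts the information method for set disjointness \citep{BJKS}. Take $(q_0,q,\gamma)=(0,s,1)$ if $s\ge1/b$, and $(1,s-1,b\sqrt{2v})$ otherwise. In the first case all nonzero coefficients equal $(2v)^{-1/2}$. In the second they equal $b$ or $(1-\gamma^2)^{1/2}\ge1/2$. Thus (B4) holds.

Give the strong covariate, if present, the label $p$. Condition throughout on its column, the responses and the seed. Let $\mu=N(0,I_n)$. By Lemma \ref{lem:ex}, for small $c_1$ the density $L_n$ of each weak column with respect to $\mu$ satisfies
\begin{equation}\label{chi}
\int L_n^2\,d\mu\le p^{\eta/2}.
\end{equation}
The assumption on $n$ is used only here.

Cut the labels into $q$ consecutive segments, each with at least $p/(3q)$ non-strong labels. From now on, sets of labels exclude the strong one. Choose $k_j$ uniformly in segment $j$, and place the weak covariates at $k_1,\dots,k_q$. Let $\nu$ be the joint conditional law of their columns. Let $E_0$ denote expectation when all non-strong columns are instead independent with law $\mu$.

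The {\it record} of a run lists the bits and the stored labels at the end of each segment in each pass. There are at most $N=\{2^M(p+1)^D\}^{qS}$ records. The set $\cG_r$ of labels appearing in a record $r$ has at most $qSD$ elements, and it contains every weak covariate that is output.

Given the columns in $\cG_r$, the record specifies the full state at every segment boundary. The indicator that the record equals $r$ is therefore a product $\prod_{j=1}^q\chi_{rj}$. Here $\chi_{rj}$ indicates that each traversal of segment $j$, started in the specified state, ends in the specified state. It depends only on the columns in $\cG_r$ and in segment $j$.

Let $\pi_{rj}$ be the $E_0$-expectation of $\chi_{rj}$ given the columns in $\cG_r$, and put $\pi_r=\prod_j\pi_{rj}$. Then $\sum_rE_0\pi_r=1$. Terms with $\pi_r=0$ are omitted below. For $k\notin\cG_r$ in segment $j$, let $\pi_{rj}f_{rk}(x)$ be the expectation of $\chi_{rj}$ given, in addition, that column $k$ equals $x$. For $k\in\cG_r$ set $f_{rk}=0$.

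The $f_{rk}$ with $k\notin\cG_r$ are the marginals of the density $\prod_j\chi_{rj}/\pi_r$ with respect to a product of copies of $\mu$. Relative entropy to a product measure is at least the sum of the marginal relative entropies, so
\[
\sum_{k\notin\cG_r}\int f_{rk}\log f_{rk}\,d\mu\le\log(1/\pi_r).
\]
Define $\Delta_k=\sum_rE_0\{\pi_r\int(1-f_{rk})_+^2d\mu\}$. The inequality $(1-f)_+^2\le2(f\log f-f+1)$ and the concavity of $-x\log x$ give
\begin{align}
\sum_k\Delta_k&\le qSD+2\sum_rE_0\{\pi_r\log(1/\pi_r)\}\notag\\
&\le qSD+2\log N\lesssim qS(M+D)\log p.\label{info}
\end{align}

Now fix $k_1,\dots,k_q$. By the factorization, the probability that no weak label appears in the record equals
\[
\sum_rE_0\Big\{\pi_r\int\prod_{j=1}^qf_{rk_j}(z_j)\,d\nu(z_1,\dots,z_q)\Big\}.
\]
For nonnegative numbers, $\prod_jf_j\ge1-\sum_j(1-f_j)_+$. After this bound is inserted, only the marginals of $\nu$ remain. By the Cauchy--Schwarz inequality and (\ref{chi}), a weak label appears with probability at most
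\[
\sum_j\sum_rE_0\Big\{\pi_r\int(1-f_{rk_j})_+L_n\,d\mu\Big\}\le p^{\eta/4}\sum_j\Delta_{k_j}^{1/2}.
\]
By (\ref{info}), the average of the right side over $k_1,\dots,k_q$ is at most
\[
p^{\eta/4}\Big(\frac{3q^2}p\sum_k\Delta_k\Big)^{1/2}\lesssim p^{-\eta/4}(\log p)^{1/2}.
\]
The law of the conditioning variables does not depend on the placement. After they are integrated out, some fixed placement satisfies the same bound.
\eop

\noindent{\sc Proof of Theorem \ref{thm:S}}.
Put $\tau=(\log p)^{1/2}/(7S)$ and $\Lambda=e^{\tau^2/2}=p^{1/(98S^2)}$. We may assume $\Lambda>10(D+S^2+sS)$. We use the elementary bounds
\begin{equation}\label{tail}
\Phi(-x)\ge e^{-x^2}/4,\qquad\Phi(-x-\tau)\le\Phi(-x)/\Lambda,\qquad x\ge0.
\end{equation}

Take model (\ref{ex}) with $q_0=0$ and $q=s$, and replace the null covariates by $S$ groups of decoys. A member of group $t$ has the form
\[
\rho Z+\sigma(f_t+e),\qquad\sigma^2=(1-\rho^2)/2\ge7/16.
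\]
The factor $f_t$ is shared within the group, and $e$ belongs to that member alone. All factors and errors are standard normal, independent of each other and of the weak covariates and $(T,C)$. Let $u_t=4\tau(S+1-t)$, and give group $t$ the size $N_t=\lceil1/\Phi(-u_t-2\tau)\rceil$. By (\ref{tail}),
\[
s+\sum_tN_t\le(s+8S)p^{36/49}\le p.
\]
Enlarge group 1 so that there are exactly $p$ covariates.

Conditions (B1)--(B4) hold as before. A decoy has residual variance at least $\sigma^2\ge v$. For a weak covariate, the decoys are no more informative than the $S$ variables $\rho Z+\sigma f_t$. Given the other weak covariates, each of these variables adds $\rho^2/(2v\sigma^2)$ to its precision. Its precision given all other covariates is thus at most
\[
1+\frac1{2v}+\frac{16S}{7s^2}\le\Big(\frac14+\frac12+\frac8{35}\Big)\frac1v<\frac1v.
\]
This proves (B5).

Consider the restricted run in which round $t$ may select only from groups $1,\dots,t$. Call round $t$ {\it good} if at least $D$ members of group $t$ outrank all weak covariates and all members of later groups. No member of group $t$ is selected before round $t$ of this run. Hence, if every round is good, induction shows that the actual run coincides with the restricted run and selects no weak covariate.

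Fix $t$. Condition on the sample values of $Z$, the responses, the seed, and the columns and marks of groups $1,\dots,t-1$. The utility in round $t$ of the restricted run is now fixed. Below, $Z$, $f$ and $e$ denote vectors in $\R^n$. Each weak column, and each column in a group $t'\ge t$, has the marginal law of $\rho Z+\sigma(f+e)$, with $f$ and $e$ independent and standard normal.

Because ties are broken by continuous marks, for every $x\in(0,1)$ there is a set $\mathcal E_x$ of highest ranking column--mark pairs with probability $x$ under this law. These sets are nested. Define
\[
F_x(f)=\Phi^{-1}\{\Pr(\mathcal E_x\mid f)\}.
\]
The Neyman--Pearson lemma for $N(f,I_n)$ against $N(f',I_n)$ gives $|F_x(f)-F_x(f')|\le|f-f'|$. This observation is familiar from randomized smoothing \citep{CRK}. The conditional and marginal laws are equivalent, so $F_x(f)$ is continuous in $x$ and runs from $-\infty$ to $\infty$. The same holds for $EF_x(f)$, since $|F_x(f)-F_x(0)|\le|f|$. Choose $x$ with $EF_x(f)=-u_t$.

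A 1-Lipschitz function of a standard normal vector exceeds its mean by $\tau$ with probability at most $e^{-\tau^2/2}=1/\Lambda$. We apply this to $F_x$ and $-F_x$, and use (\ref{tail}).
\begin{itemize}
\item Except with probability $1/\Lambda$, we have $F_x(f_t)\ge-u_t-\tau$. Given such an $f_t$, the number of members of group $t$ in $\mathcal E_x$ is binomial with mean at least $\Lambda\ge2D$. By Chebyshev's inequality it is below $D$ with probability at most $4/\Lambda$.
\item For $t'>t$, we have $N_{t'}\le2/\Phi(-u_t+2\tau)$. Group $t'$ therefore meets $\mathcal E_x$ with probability at most $1/\Lambda+N_{t'}\Phi(-u_t+\tau)\le3/\Lambda$.
\item A weak covariate lies in $\mathcal E_x$ with probability at most $1/\Lambda+\Phi(-u_t+\tau)\le2/\Lambda$.
\end{itemize}
Round $t$ thus fails to be good with probability at most $(3S+2s+2)/\Lambda$. Summing over $t$ completes the proof.
\eop

The upper bounds rest on two lemmas. A vector is $j$-sparse if it has at most $j$ nonzero entries. Write
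\[
\eps=(\log p/n)^{1/2},\qquad R=s/\sqrt v,\qquad\psi(u)=\B^T\Sigma u.
\]
Then $|\psi(u)|\le\|u\|$, $\psi(\B\alpha)=\alpha$ and $\|\B\alpha\|=|\alpha|$. Both $U_h$ and $V_h$ have norm at most one. By (\ref{model}), (B1) and $EJ_h=0$,
\begin{equation}\label{mom}
E(J_hu^T\X)=U_h^T\psi(u),\qquad E\{J_h(u^T\X)(w^T\X)\}=\psi(u)^TV_h\psi(w).
\end{equation}

\begin{lemma}\label{lem:conc}
Let $E_n$ average over a number of order $n$ of independent copies of $(\X,W,J)$. Suppose that $\X$ satisfies (B3), $W$ has sub-Gaussian norm $O(1)$, and $|J|\le1$. With probability $1-O(1/p)$, for all $j\le\eps^{-2}$ and all $j$-sparse $u$ and $w$,
\[
|(E_n-E)Wu^T\X|\lesssim\eps\sqrt j\,\|u\|,\qquad
|(E_n-E)J(u^T\X)(w^T\X)|\lesssim\eps\sqrt j\,\|u\|\|w\|.
\]
\end{lemma}

\noindent{\sc Proof of Lemma \ref{lem:conc}}.
For $\|u\|=\|w\|=1$ the summands have sub-exponential norm $O(1)$. By Bernstein's inequality, a deviation larger than $x$ has probability at most $2\exp\{-cn\min(x^2,x)\}$. There are at most $p^j$ supports of size $j$. On each, the unit sphere of $\|\cdot\|$ has a $1/4$-net with at most $9^j$ points. The supremum of a linear or bilinear form is at most twice its maximum over such nets. Take $x$ to be a large multiple of $\eps\sqrt j$, and sum over nets, supports and $j$.
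\eop

The second lemma is deterministic. Its proof combines the usual recursion for greedy approximation \citep{BCDD} with a grouping of coefficients by size, related to that of \citet{Zhang}. On a block, let $\langle\cdot,\cdot\rangle$ and $|\cdot|_n$ be the empirical inner product and norm.

\begin{lemma}\label{lem:fit}
Assume (B5). Let $W=\beta^T\X+\zeta$, where $\beta$ is $s$-sparse, and let $m\ge514R^2$. Suppose that for some $\eps_1>0$ and every $j$-sparse $u$ with $j\le m+s$,
\[
\|u\|^2/2\le|u^T\X|_n^2\le2\|u\|^2,\qquad|\langle\zeta,u^T\X\rangle|\le\eps_1\sqrt j\,|u^T\X|_n.
\]
Then the fit of $W$ satisfies $\|\widehat\beta-\beta\|\lesssim\eps_1\sqrt m$. Moreover, $|\beta_k|\lesssim\eps_1R/\sqrt v$ for every covariate $k$ that the fit does not choose.
\end{lemma}

\noindent{\sc Proof of Lemma \ref{lem:fit}}.
Let $\cF_t$ be the model after $t$ steps, and $P_t$ the empirical projection on its columns. Put
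\[
g_t=(I-P_t)\beta^T\X,\qquad m_0=\lceil513R^2\rceil,\qquad\omega=\eps_1(m_0+s)^{1/2}.
\]
The coefficient vector of $g_t$ is $(t+s)$-sparse and agrees with $\beta$ outside $\cF_t$. By (\ref{coord}),
\begin{equation}\label{miss}
|g_t|_n^2\ge(v/2)\max_{k\notin\cF_t}\beta_k^2.
\end{equation}
It suffices to prove $|g_{m_0}|_n\le5\omega$. Indeed, $|g_t|_n$ is nonincreasing, so the second assertion then follows from (\ref{miss}). The first follows from
\[
|(\widehat\beta-\beta)^T\X|_n\le|g_m|_n+|P_m\zeta|_n\le5\omega+\eps_1\sqrt m.
\]

Suppose instead that $|g_t|_n>5\omega$ for all $t\le m_0$. For these $t$ we have $|P_t\zeta|_n\le\omega$ and $|\langle\zeta,g_t\rangle|\le\omega|g_t|_n$. Hence the excess residual sum of squares
\[
\Delta_t=|(I-P_t)W|_n^2-|\zeta|_n^2=|g_t|_n^2+2\langle\zeta,g_t\rangle-|P_t\zeta|_n^2
\]
lies between $|g_t|_n^2/2$ and $7|g_t|_n^2/5$. Consequently,
\[
\sum_{k\notin\cF_t}\beta_k\langle(I-P_t)W,x_k\rangle=|g_t|_n^2+\langle\zeta,g_t\rangle\ge\Delta_t/2.
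\]
Let $\ell_t=\sum_{k\notin\cF_t}|\beta_k|$. The next covariate chosen has absolute inner product at least $\Delta_t/(2\ell_t)$ with the residual, and squared norm at most 2. For $t<m_0$ it follows that $\Delta_t-\Delta_{t+1}\ge\Delta_t^2/(8\ell_t^2)$, and so
\begin{equation}\label{rec}
\Delta_{t+1}^{-1}-\Delta_t^{-1}\ge1/(8\ell_t^2).
\end{equation}

For $j\in\mathbb Z$, let phase $j$ consist of those $t\in\{0,\dots,m_0\}$ for which $\max_{k\notin\cF_t}|\beta_k|\in(2^{j-1},2^j]$. Each phase is an interval, and at most $s$ phases are nonempty. Define
\[
s_j=2^{-j}\sum_{k:|\beta_k|\le2^j}|\beta_k|.
\]
Summing a geometric series for each $k$ gives $\sum_js_j\le2s$. In phase $j$ we have $\ell_t\le2^js_j$, and (\ref{miss}) gives $\Delta_t^{-1}\le16/(4^jv)$. By (\ref{rec}), the phase has at most $1+128s_j^2/v$ elements. Therefore $m_0+1\le s+512s^2/v\le513R^2$, a contradiction.
\eop

\noindent{\sc Proof of Theorem \ref{thm:up}}.
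By (\ref{suff}), a large $K_1$ makes $R\sqrt\eps$ and $R\eps/(b\sqrt v)$ smaller than any prescribed constant. We work on the intersection of a bounded number of events, each of conditional probability $1-O(1/p)$ given the earlier blocks. On the first block, $|\widehat p_h-p_h|\lesssim\eps$ by Hoeffding's inequality. By Lemma \ref{lem:conc} and $m\le1/\eps$, the inner product associated with $\|\cdot\|_*$ equals $u^T\Sigma u'+O(\sqrt\eps\,\|u\|\|u'\|)$ for all $d_0m$-sparse $u$ and $u'$.

We first describe the fits. Suppose that $w$ is determined by earlier blocks and $\|w\|\le2$. Define the {\it target} $\alpha$ of $W=\widehat J_h$ to be $U_h$, and that of $W=\widehat J_hw^T\X$ to be $V_h\psi(w)$. Then $|\alpha|\le2$, and $\zeta=W-\alpha^TZ$ has sub-Gaussian norm $O(1)$. By (\ref{mom}), $E(\zeta u^T\X)$ equals $0$ or $(p_h-\widehat p_h)w^T\Sigma u$. Lemma \ref{lem:conc} thus supplies the hypotheses of Lemma \ref{lem:fit}, with $\beta=\B\alpha$ and $\eps_1\lesssim\eps$. Every such fit satisfies
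\begin{equation}\label{fit}
\|\widehat\beta-\B\alpha\|\lesssim\sqrt\eps,\qquad\max_{k\notin\widehat\cA}|(\B\alpha)_k|\lesssim R\eps/\sqrt v.
\end{equation}

We show by induction on $r\le d$ that $\widehat\beta_r$ satisfies (\ref{fit}) with a target $\alpha_r$ of length at most 2, at distance at least $a/8$ from the span of $\alpha_1,\dots,\alpha_{r-1}$. Assume this for the earlier stages, and let $Q$ project $\R^d$ on the orthogonal complement of that span.

The Gram matrix of the earlier targets has bounded entries and determinant at least $(a/8)^{2d_0}$, so its inverse is bounded. Insert (\ref{fit}) and the approximation of the inner product into the normal equations for $\Pi$. For $m$-sparse $u$ this gives
\[
\|\Pi u-u+\B(I-Q)\psi(u)\|\lesssim\sqrt\eps\,\|u\|.
\]
In particular,
\begin{equation}\label{proj1}
\|\Pi e_k\|\le2,\qquad|\psi(\Pi e_k)-Q\psi(e_k)|\lesssim\sqrt\eps.
\end{equation}
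For a fit with target $\alpha$ it also gives
\begin{equation}\label{proj2}
\|\Pi\widehat\beta-\B Q\alpha\|\lesssim\sqrt\eps,\qquad\|\Pi\widehat\beta\|_*=|Q\alpha|+O(\sqrt\eps).
\end{equation}

Consider Step 1. For a unit vector $\alpha$ in the range of $Q$, (\ref{coord}) gives $\sum_k|(\B\alpha)_k|\le R$. Hence
\[
1=\sum_k(\B\alpha)_k\,\alpha^T\psi(e_k)\le R\max_k|Q\psi(e_k)|.
\]
By (\ref{proj1}), $\max_k|\psi(\Pi e_k)|\ge1/(2R)$. Given the earlier blocks, the $p$ vectors $\Pi e_k$ are fixed. Bernstein's inequality, (\ref{mom}) and (B2) show that, uniformly in $k$,
\[
a|\psi(\Pi e_k)|^2-O(\eps)\le\Gamma_k\le|\psi(\Pi e_k)|^2+O(\eps).
\]
Since $R^2\eps$ is small, the chosen $w$ has $|\psi(w)|^2\ge a/(5R^2)$. Another use of (\ref{proj1}) yields
\begin{equation}\label{adm}
\|w\|\le2,\qquad t:=|Q\psi(w)|\ge\frac{\sqrt a}{3R},\qquad|(I-Q)\psi(w)|\le\frac{at}2.
\end{equation}

Now let $w$ be any vector satisfying (\ref{adm}), and apply (B2) to $Q\psi(w)/t$. For some $h$, either $|QU_h|\ge\sqrt a\ge at/2$, or $|QV_h\psi(w)|\ge at-at/2$. So one of the $2H$ targets has $|Q\alpha|\ge at/2$. By (\ref{proj2}), the retained fit has a target with $|Q\alpha|\ge at/4$. The updated $w$ is then within $O(R\sqrt\eps)$ of $\B Q\alpha/|Q\alpha|$ in the norm $\|\cdot\|$.

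After Step 2, therefore, $w$ satisfies (\ref{adm}) with $t\ge1/2$. The same argument applied to Step 3 gives $|Q\alpha_r|\ge a/8$, which completes the induction.

The matrix $(\alpha_1,\dots,\alpha_d)$ has a bounded inverse. By (B4), every $k\in\cA$ satisfies $\max_r|(\B\alpha_r)_k|\gtrsim b$. As $R\eps/(b\sqrt v)$ is small, (\ref{fit}) forces $k\in\widehat\cA$. Stages $r>d$ can only enlarge $\widehat\cA$.
\eop

\noindent{\sc Proof of Proposition \ref{prop:all}}.
Use the full sample for $E_n$ and $\widehat p_h$. For $|\cG|=s$, let $\Gamma(\cG)$ be the supremum of
\[
\max_h\max\big\{|E_n\widehat J_hu^T\X|,\ |E_n\widehat J_h(u^T\X)(w^T\X)|\big\}
\]
over $2s$-sparse $u$ and $w$ with $|u^T\X|_n=|w^T\X|_n=1$ and $\langle u^T\X,x_k\rangle=0$ for all $k\in\cG$. Return a minimizer of $\Gamma$.

Put $\eps_2=\eps\sqrt s$, so that $\eps_2\le b(v/K_2)^{1/2}\le K_2^{-1/2}$ by (\ref{coord}). We use Lemma \ref{lem:conc}, (\ref{mom}) and $|\widehat p_h-p_h|\lesssim\eps$. If $\cG\supseteq\cA$, every admissible $u^T\X$ is empirically orthogonal to $Z$. Then $|\psi(u)|\lesssim\eps_2$, and $\Gamma(\cG)\lesssim\eps_2$.

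If $k\in\cA\setminus\cG$, choose a unit $\alpha$ with $|(\B\alpha)_k|\ge b$. By (\ref{coord}), the empirical residual of $\alpha^TZ$ on the columns in $\cG$ has norm $\omega\ge b\sqrt v/2$. Let $u^T\X$ be this residual divided by $\omega$. Then $\langle u^T\X,\alpha^TZ\rangle=\omega$, so $|\psi(u)|\ge\omega-O(\eps_2)$. Taking $w$ proportional to $\B\psi(u)$ and using (B2), we obtain $\Gamma(\cG)\ge ab\sqrt v/4-O(\eps_2)$. For large $K_2$, every minimizer therefore contains $\cA$.
\eop

\noindent{\sc Proof of Theorem \ref{thm:exp}}.
Under (B4$'$), $|\cA|\le s=\lfloor d_0n^{2\theta}\rfloor$. Write $\B_0=\B G$. The matrix $G^TG=\B_0^T\Sigma\B_0$ has norm at most $s$, so (B4) holds with $b=n^{-\theta}/\sqrt s$. Then $s^4+s^2/b^2\lesssim n^{8\theta}$ and $s/b^2\lesssim n^{6\theta}$. Parts (i) and (iv) follow from Theorem \ref{thm:up} and Proposition \ref{prop:all}.

For part (ii), model (\ref{ex}) with $q_0=0$ and $q=\lfloor n^{2\theta}\rfloor$ belongs to $\cQ_n(\theta)$. Here $n\rho^4=o(\log p)$ and $q^3=p^{o(1)}$. Thus (\ref{chi}) and the rest of the proof of Theorem \ref{thm:n} apply with $\eta/2$ in place of $\eta$.

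For part (iii), take $q_0=q=\lfloor n^{2\theta}/2\rfloor$ and $\gamma^2=2v/\{q(q+1)/2+2v\}$. Then $Z$ is proportional to the sum of the $2q$ relevant covariates, so (B4$'$) holds. Moreover,
\begin{equation}\label{small}
\gamma^2\rho^2\lesssim n^{-8\theta}=o(\eps).
\end{equation}
Run MDR-ISIS with the weak covariates removed. It suffices to show that, with probability tending to one, in every round more than $d_n$ unselected null covariates outrank all weak covariates. The actual run then coincides with this one.

We first rewrite the index. In a given round, let $P$ project $\R^n$ on the orthogonal complement of the intercept and the selected columns. Let $\mathcal D$ be the set of diagonal matrices $G$ whose entries are constant on slices, with $\tr G=0$ and $\tr G^2=n$. With probability tending to one the $\widehat p_h$ are bounded below, so these entries are bounded. By the Cauchy--Schwarz inequality, the utility of a column $x$ is $2t_1(x)^2+4t_2(x)^4$, where
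\[
t_1(x)=\max_{G\in\mathcal D}\frac{x^TPGPx}{x^TPx},\qquad
t_2(x)=\max_{G\in\mathcal D}\frac{\mathbf 1^TGPx}{(n\,x^TPx)^{1/2}}.
\]
Put
\[
t_0=\max_{G\in\mathcal D}\frac{\tr(GP)}{\tr P},\qquad A_G=PGP-\frac{\tr(GP)}{\tr P}P.
\]
The matrix $A_G$ has trace zero and bounded operator norm. Since $I-P$ has rank at most $d_n+1=o(n)$, we also have $\tr A_G^2=n\{1+o(1)\}$, uniformly in $G$ and the round.

Condition on the responses and on the strong and null columns, which fixes every $P$. By Lemma \ref{lem:ex} and Gaussian integration by parts, a weak column has independent, uniformly sub-Gaussian entries with means $O(\gamma\rho)$ and variances $1+O(\gamma^2\rho^2)$. For centered entries of this kind and a matrix of bounded operator norm, the Hanson--Wright inequality \citep[Theorem 6.2.1]{V} bounds the probability that the quadratic form deviates from its mean by $y$ by $2\exp\{-c\min(y^2/n,y)\}$. Combining it with the sub-Gaussian tail bound for linear forms, we obtain
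\[
|x^TA_Gx|\lesssim n\gamma^2\rho^2+\sqrt{n\log n},\qquad
|\mathbf 1^TGPx|\lesssim n\gamma\rho+\sqrt{n\log n},\qquad x^TPx\ge n/2,
\]
except with probability $O(n^{-3})$. Take a union bound over at most $d_n$ nonempty rounds, the $q$ weak columns, and an orthogonal basis of the span of $\mathcal D$. By (\ref{small}), every weak column in every round satisfies
\begin{equation}\label{weak}
(\widehat g/2)^{1/2}\le t_1+\sqrt2\,t_2^2\le t_0+o(\eps).
\end{equation}

For the null columns we need a bound that is uniform in $P$. Let $A$ be any fixed symmetric matrix with trace zero, operator norm within the above bound, and $n/2\le\tr A^2\le2n$. If $x\sim N(0,I_n)$ and $u\to0$, then
\[
\log E\exp(ux^TAx)=u^2\,\tr A^2\,\{1+o(1)\}.
\]
The Paley--Zygmund inequality $\Pr(W\ge EW/2)\ge(EW)^2/(4EW^2)$, applied to $W=\exp(\eps x^TAx/10)$, gives
\[
\Pr(x^TAx\ge n\eps/30)\ge p^{-1/4}
\]
for large $n$. The sets $\{x:x^TAx\ge y\}$ have Vapnik--Chervonenkis dimension at most $n^2+1$. For a class of dimension $V$ and $N$ independent observations, the expected uniform error of the empirical frequencies is $O(\sqrt{V/N})$ \citep[Theorem 8.3.23]{V}. For the $p-2q$ null columns this error is $O(n/\sqrt p)=o(p^{-1/4})$.

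Thus, with probability tending to one, for every such $A$ more than $2d_n$ null columns have $x^TAx\ge n\eps/30$. As $\log p=o(n)$, all null columns also have $|x|^2\le2n$ with probability tending to one. In each round take $A=A_G$, where $G$ attains $t_0$. More than $d_n$ unselected null columns then satisfy
\[
(\widehat g/2)^{1/2}\ge t_1\ge t_0+\eps/60.
\]
Comparison with (\ref{weak}) completes the proof.
\eop

\end{document}
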